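# The Exact Asymptotic Error of Range-Count Queries under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privelet, due to Xiao, Wang and Gehrke, releases a table under $\epsilon$-differential privacy so that every range-count query has variance polylogarithmic in the domain size $m$. With $d$ ordinal attributes, its bound is $O(\epsilon^{-2}\log^{3d}m)$. Recent lower bounds show that the exponent $3$ is right for a single attribute.

We determine the optimal mean squared error, including its leading constant, for every fixed $d\ge2$. Each attribute may be ordinal, or nominal with a complete hierarchy of fixed fanout. The optimum is $(8\Lambda+o(1))\gamma^2\ln m/\epsilon^2$, where $\gamma$ is an explicit product over the attributes and $\Lambda\in[1/2,1]$ is the value of a convex program. This improves Privelet's bound by a factor of order $\log^{d-1}m$. The upper bound is attained by an unbiased noisy frequency matrix, and the lower bound holds for all private algorithms.

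## I. Introduction

*Tall trees catch much wind.* (Dutch proverb)

An agency that releases a table of counts must protect the people in it while keeping its aggregates accurate. Under $\epsilon$-differential privacy [2], the first duty has a precise meaning, and the second becomes an optimization problem. Range-count queries are a basic instance. Perturbing each cell separately serves them poorly, because the errors of many cells add up. Xiao, Wang and Gehrke [1] avoid this with *Privelet*, which perturbs wavelet coefficients instead.

**Motivation.** Privelet divides its privacy budget among all the coefficients that a tuple affects. With $d$ attributes there are about $\log^d m$ of them. In one dimension, the resulting order of error is unavoidable [6]. In higher dimensions, general geometric methods locate the optimum up to polylogarithmic factors [10]–[12], but the optimum is itself polylogarithmic. We know of no published result that determines it for any $d\ge2$.

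**Our Contributions.** Let $\gamma=\prod_i\gamma_i$, where

$$
\gamma_i^2=\begin{cases}\dfrac{2}{\pi^2}\ln^2m_i&\text{for an ordinal attribute with $m_i$ values,}\\[2mm] k_i\,\dfrac{f_i-1}{f_i+1}&\text{for a complete hierarchy of depth $k_i$ and fanout $f_i$.}\end{cases}
$$

For fixed $d\ge2$ and $\epsilon=o(\ln m)$, we prove that the least possible worst-case mean squared error is

$$
\mathrm{OPT}=(8\Lambda+o(1))\,\frac{\gamma^2\ln m}{\epsilon^2}.\tag{1}
$$

The constant $\Lambda$ depends only on the attribute types and the limiting ratios $\ln m_i/\ln m$. It has a closed form when all attributes have the same type. On an $N\times N$ ordinal domain, for instance, $\mathrm{OPT}\sim0.6205\ldots\cdot\epsilon^{-2}\ln^5N$, whereas Privelet's bound is about $18\,\epsilon^{-2}\ln^6N$.

The upper bound comes from a technique that we call *Crest*. It adds dependent noise to Fourier coefficients, and it limits the peaks of the privacy loss on several sets of scales at once. The lower bound reveals the noise of an arbitrary algorithm from fine scales to coarse ones, and finds a cell where the privacy loss is just as large. Our results concern accuracy only: we do not match Privelet's linear running time.

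Section II defines the problem, and Section III presents the Crest framework. Section IV defines and evaluates $\Lambda$. Sections V and VI prove the two halves of (1). Section VII reviews related work, and Section VIII concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Problem Definition

A table has attributes $A_1,\dots,A_d$ with $m_1,\dots,m_d$ values. Its domain $\Omega$ has $m=\prod_i m_i$ cells, and its frequency matrix $M$ gives the number $M(p)$ of tuples in each cell $p$. A *range* is a product of one set per attribute: an interval if the attribute is ordinal, and the leaves below a node of the hierarchy if it is nominal. We identify a range with its indicator $q$, and write $q(M)=\sum_pq(p)M(p)$.

**Definition 1** ([2]). An algorithm is *$\epsilon$-differentially private* if replacing one input tuple multiplies the probability of any set of outputs by at most $e^\epsilon$. ∎

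**Definition 2.** The *error* of an algorithm with answers $\mathrm{ans}(q)$ is $\sup_{M}\max_q\mathbb E(\mathrm{ans}(q)-q(M))^2$, over tables of all sizes. $\mathrm{OPT}$ is the infimum of the error over all $\epsilon$-differentially private algorithms. ∎

Put $L=\ln m$. A sequence of schemas with $m\to\infty$ is *regular* if:

1. $d$ and the attribute types are fixed;
2. each hierarchy is a complete tree of fixed fanout $f_i\ge2$, so that $m_i=f_i^{k_i}$;
3. $\ln m_i/L\to\alpha_i>0$ for each $i$.

Equation (1) and all asymptotic statements from Section IV onward refer to regular sequences. We write $\operatorname{av}$ for a uniform average. The letters $c$ and $C$ denote positive constants independent of $m$ and $\epsilon$.

### B. Previous Approaches

For an ordinal attribute, let $\mathcal P_i=1+\lceil\log_2m_i\rceil$ and $\mathcal H_i=(\mathcal P_i+1)/2$. For a nominal one, let $\mathcal P_i$ be the number of levels in its hierarchy and $\mathcal H_i=4$.

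**Theorem 1** ([1], Theorems 2 and 3). Privelet is $\epsilon$-differentially private with error at most $8\epsilon^{-2}\prod_i\mathcal P_i^2\mathcal H_i$. ∎

With $d_o$ ordinal and $d_n$ nominal attributes, this bound has order $\epsilon^{-2}L^{3d_o+2d_n}$. The order in (1) is $\epsilon^{-2}L^{2d_o+d_n+1}$.

## III. The Crest Framework

### A. Overview of Crest

Crest assigns to each cell $p$ a vector $H_p$ in a Euclidean space. It computes $\sum_pM(p)H_p+Z$, where the noise $Z$ is independent of the table and has density $e^{-\psi}$. It then inverts the linear map to obtain a noisy frequency matrix.

### B. Privacy Condition

**Lemma 1.** If $\psi$ is Lipschitz and $|\langle\nabla\psi,H_p\rangle|\le\epsilon/2$ almost everywhere for every $p$, then Crest is $\epsilon$-differentially private.

*Proof.* Integration along lines gives $|\psi(z+H_p)-\psi(z)|\le\epsilon/2$ for almost every $z$, and by continuity for all $z$. Replacing a tuple translates the output by some $H_p-H_{p'}$. ∎

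Privacy thus confines $\nabla\psi$ to an intersection of slabs. The next lemma bounds what each slab costs in variance.

**Lemma 2.** Let finitely many unit vectors $v_k$ span a Euclidean space, and let $z_k\ge1$. There is a Lipschitz convex $\psi$ such that $e^{-\psi}$ is the density of a centered vector $Z$, we have $|\langle\nabla\psi,v_k\rangle|\le z_k+1$ almost everywhere for all $k$, and

$$
\operatorname{Cov}Z\preceq I+12\sum_ke^{-z_k^2/2}\,v_kv_k^{\mathsf T}.
$$

*Proof.* See Appendix A. ∎

A first application needs no regularity assumption.

**Corollary 1.** For every schema, with arbitrary hierarchies,

$$
\mathrm{OPT}\le8\epsilon^{-2}\Big(1+\sqrt{2\ln(12m)}\Big)^2\prod_{\rm nominal}\mathcal P_i\prod_{\rm ordinal}2\mathcal P_i^2 .
$$

*Proof.* Give each ordinal attribute its dyadic hierarchy. Let $e_p$ be the $0$–$1$ vector that indicates which products of nodes contain $p$, so $\|e_p\|^2\le\prod_i\mathcal P_i$. Apply Lemma 2 to the vectors $e_p/\|e_p\|$, within their span, with the common threshold $z=\sqrt{2\ln(12m)}$. Then $\operatorname{Cov}Z\preceq2I$. Lemma 1 permits $H_p=\epsilon e_p/\big(2(z+1)\prod_i\mathcal P_i^{1/2}\big)$. Finally, every range is a disjoint union of at most $\prod_{\rm ordinal}2\mathcal P_i$ products of nodes. ∎

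To reach the optimal constant, we need a better transform and more slabs.

## IV. Frequencies and Scales

### A. Fourier Transform

Identify an ordinal domain with $\mathbb Z_{m_i}$ and a nominal domain with $\mathbb Z_{f_i}^{k_i}$, reading digits from the root. Then $\Omega$ is an abelian group with characters $\chi_\xi$. Put

$$
\hat q(\xi)=\operatorname{av}_pq(p)\overline{\chi_\xi(p)},\qquad M_\xi=\sum_pM(p)\overline{\chi_\xi(p)},
$$

so that $q(M)=\sum_\xi\overline{\hat q(\xi)}M_\xi$. The vectors $(z_\xi)$ with $z_{-\xi}=\overline{z_\xi}$ form a real Euclidean space $\mathbb H$ with inner product $\sum_\xi\overline{z_\xi}z'_\xi$. Each coordinate of its standard Gaussian has mean square modulus $1$.

We give each frequency $\xi_i$ a *size* $|\xi_i|$ and a *weight* $w_{\xi_i}$.

- If $A_i$ is ordinal and $\xi_i\ne0$, the size is the cyclic distance from $\xi_i$ to $0$, and $w_{\xi_i}=1/(2|\xi_i|\ln m_i)$.
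- If $A_i$ is nominal and the last nonzero digit of $\xi_i$ is in position $l$ (its *level*), the size is $f_i^l$, and $w_{\xi_i}=1/\big(k_i(1-1/f_i)f_i^l\big)$.
- If $\xi_i=0$, the size is $1$ and the weight is $L^{-1/2}$.

Let $w_\xi=\prod_iw_{\xi_i}$. The *scale* of $\xi$ is the point $t(\xi)=(\alpha_i\ln|\xi_i|/\ln m_i)_i$ of the box $B=\prod_i[0,\alpha_i]$. We write $t=(x,y)$, where $x$ holds the ordinal coordinates and $y$ the nominal ones. Either part may be empty. For a vector $t\in\mathbb R^d$, $|t|$ denotes the sum of its coordinates.

The ordinal weights form a harmonic sum, and each nominal level has total weight $1/k_i$. Hence, for every Riemann integrable $\varphi$ on $B$,

$$
\sum_\xi w_\xi\,\varphi(t(\xi))\to\operatorname{av}\varphi.\tag{2}
$$

Let $J$ be the set of $j\in\mathbb Z^d$ with $\sqrt L\le j_i\le\ln m_i-\sqrt L$ for all $i$. *Block* $j$ consists of the $\xi$ with $\lfloor\ln|\xi_i|\rfloor=j_i$ for all $i$. Let $\Xi$ be the union of the blocks $j\in J$. The frequencies outside $\Xi$ have total weight $o(1)$. A *cyclic range* is a translate of a range in the group $\Omega$.

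**Lemma 3.** (a) For continuous $\varphi\ge0$ on $B$, uniformly over ranges $q$,

$$
\sum_\xi|\hat q(\xi)|^2\,\frac{\varphi(t(\xi))}{w_\xi}\le\gamma^2\Big(\max_y\operatorname{av}_x\varphi(x,y)+o(1)\Big).
$$

(b) Let $\rho(y)>0$ be continuous with average $1$. There is a translation-invariant random cyclic range $q$, which is a range with probability $1-o(1)$, such that uniformly over $\xi\in\Xi$,

$$
\mathbb E_q|\hat q(\xi)|^2=(1+o(1))\,\gamma^2w_\xi^2\,\rho(y(\xi)).
$$

*Proof.* See Appendix B. ∎

### B. The Constant $\Lambda$

**Definition 3.** The *corner* with apex $b\in\mathbb R^d$ and depth $r>0$ is

$$
K(b,r)=\{t\in B:\ t\le b,\ |t|\ge|b|-r\}.
$$

A nonnegative $u\in L^2(B)$ is *admissible* if $\operatorname{av}\big[u^2\mathbf 1_{K(b,r)}\big]\le r$ for all $b$ and $r$. Define

$$
\Phi(u)=\operatorname{av}_y\big(\operatorname{av}_xu^{2/3}\big)^{3/2},\qquad\Lambda=\sup_{u\text{ admissible}}\Phi(u)^2.\qquad∎
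$$

The box $B$ is itself a corner of depth $1$, and $\Phi(u)\le\operatorname{av}u$. Therefore $\Lambda\le1$.

Corners arise for the following reason. A function whose frequencies have scales in $K(b,r)$ is controlled by its values at about $e^{|b|L}$ cells. Each of these frequencies has weight at most about $e^{-(|b|-r)L}$. In Lemma 2, the slabs at those cells therefore cost only as much as $e^{rL}$ slabs.

**Lemma 4.** (a) The supremum defining $\Lambda$ may be restricted to positive continuous $u$.

(b) For every $\eta>0$ there are a continuous $\beta>0$ on $B$, finitely many corners $K_k=K(b^k,r_k)$ of positive volume, and numbers $\lambda_k>0$ with the following properties. One of the corners is $K(\alpha,1)=B$, we have $\operatorname{av}_x\beta^{-2}\le1$ for all $y$, and $\lambda=\sum_k\lambda_k\mathbf 1_{K_k}$ satisfies

$$
\operatorname{av}\frac{\beta^2}{4\lambda}+\sum_k\lambda_kr_k\le\sqrt\Lambda+\eta .
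$$

*Proof.* See Appendix C. ∎

For $d\ge2$, let $G$ be the distribution function of $|t|$ for uniform $t\in B$. Let $g=G'$, and let $r_*$ maximize $G(r)/r$. Define $\bar g(r)=g(\max\{r,r_*\})$ on $[0,1]$. This is the derivative of the least concave majorant of $G$.

**Proposition 1.** Put $\Lambda_{\rm ord}=\big(\int_0^1\bar g^{2/3}\big)^3$ and $\Lambda_{\rm nom}=\big(\int_0^1\bar g^{1/2}\big)^2$. Then $\Lambda=\Lambda_{\rm ord}$ if all attributes are ordinal, and $\Lambda=\Lambda_{\rm nom}$ if all are nominal. In every case, $1/2\le\Lambda_{\rm ord}\le\Lambda\le\Lambda_{\rm nom}$.

*Proof.* See Appendix D. ∎

**Example 1.** Take two attributes with $N$ values each. Then $g$ is triangular and $r_*=1/\sqrt2$. With $a=2-\sqrt2$, we obtain

$$
\Lambda_{\rm ord}=\tfrac12a^2\big(\sqrt2+\tfrac35a\big)^3\approx0.9445,\qquad\Lambda_{\rm nom}=\tfrac12a\big(\sqrt2+\tfrac23a\big)^2\approx0.9540 .
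$$

The leading terms of the errors, multiplied by $\epsilon^2$, are as follows.

| Attributes | Theorem 1 | Optimum (1) |
|---|---|---|
| Two ordinal | $18.03\ln^6N$ | $0.6205\ln^5N$ |
| Two binary hierarchies | $554.5\ln^4N$ | $3.530\ln^3N$ |

## V. Multi-Dimensional Crest

### A. Instantiation of Crest

Fix $\eta>0$, take the objects in Lemma 4(b), and put $u=\beta/(2\lambda)$. We write $u_\xi$ and $\beta_\xi$ for the values at $t(\xi)$. Define vectors in $\mathbb H$ by

$$
V_{k,p}=\Big(\sqrt{w_\xi}\,u_\xi\,\mathbf 1_{K_k}(t(\xi))\,\overline{\chi_\xi(p)}\Big)_\xi,\qquad H_p=\kappa\Big(\sqrt{w_\xi}\,\beta_\xi\,\overline{\chi_\xi(p)}\Big)_\xi=\kappa\sum_k2\lambda_kV_{k,p},
$$

where

$$
\kappa=\frac{\epsilon}{2\sqrt{2(1+\eta)L}\,(\sqrt\Lambda+2\eta)} .
$$

By (2), $\|V_{k,p}\|^2\to U_k:=\operatorname{av}[u^2\mathbf 1_{K_k}]>0$.

Next we choose a product set $\Omega_k\subseteq\Omega$ for each corner. Frequencies with scale in $K_k$ satisfy $|\xi_i|\le N_i:=m_i^{b^k_i/\alpha_i}$.

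- In a nominal coordinate, keep one value for each prefix of length $\min\{k_i,\lfloor\log_{f_i}N_i\rfloor\}$.
- In an ordinal coordinate, keep the multiples of $\max\{1,\lfloor m_i/(LN_i)\rfloor\}$ in $\{0,\dots,m_i-1\}$.

Then $\#\Omega_k\le e^{|b^k|L+o(L)}$, and for all $z\in\mathbb H$,

$$
\max_{p\in\Omega}|\langle z,V_{k,p}\rangle|\le(1-2\pi/L)^{-d}\max_{p\in\Omega_k}|\langle z,V_{k,p}\rangle|.\tag{3}
$$

To see this, treat one coordinate at a time. In a nominal coordinate, the function depends only on the prefix. In an ordinal coordinate with spacing above $1$, it is a trigonometric polynomial of period $m_i$ and degree at most $N_i$. By Bernstein's inequality, its derivative is at most $2\pi N_i/m_i$ times its supremum.

Let $Z$ be the noise of Lemma 2 for the unit vectors $V_{k,p}/\|V_{k,p}\|$, $p\in\Omega_k$, with thresholds $z_k=\sqrt{2(1+\eta)r_kL}$. These vectors span $\mathbb H$, since the corner $B$ has $\Omega_k=\Omega$. Crest draws $Z$ and an independent uniform cell $p_0$. It outputs the matrix $M^*$ with coefficients

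$$
M^*_\xi=M_\xi+\frac{\chi_\xi(p_0)\,Z_\xi}{\kappa\sqrt{w_\xi}\,\beta_\xi}.
$$

### B. Theoretical Analysis

**Theorem 2.** For every $d\ge1$ and $\epsilon>0$, there is an $\epsilon$-differentially private algorithm that outputs an unbiased noisy frequency matrix and has error at most $(8\Lambda+o(1))\gamma^2L/\epsilon^2$.

*Proof.* We begin with privacy. By Lemma 2, (3), and $2\sqrt{U_kr_k}\le U_k+r_k$,

$$
|\langle\nabla\psi,H_p\rangle|\le(1+o(1))\,\kappa\sqrt{2(1+\eta)L}\,\sum_k\lambda_k(U_k+r_k).
$$

Since $\sum_k\lambda_kU_k=\operatorname{av}[\beta^2/(4\lambda)]$, the right side is at most $\epsilon/2$ for large $m$. Multiplication by $(\chi_\xi(p_0))_\xi$ is an isometry that permutes the $H_p$. Lemma 1 therefore gives privacy for every value of $p_0$.

We turn to the variance. If $t(\xi)\in K_k$, then $w_\xi\le\prod_i|\xi_i|^{-1}\le e^{-(|b^k|-r_k)L+o(L)}$. Apply Lemma 2 to the real and imaginary parts of $Z_\xi$. Uniformly in $\xi$,

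$$
\mathbb E|Z_\xi|^2\le1+C\sum_{k:\,t(\xi)\in K_k}\#\Omega_k\,e^{-(1+\eta)r_kL}\,w_\xi\le1+\sum_ke^{-\eta r_kL+o(L)}=1+o(1).
$$

Averaging over $p_0$ removes the correlations between distinct frequencies. By Lemma 3(a), every range $q$ satisfies

$$
\operatorname{Var}q(M^*)=\sum_\xi\frac{|\hat q(\xi)|^2\,\mathbb E|Z_\xi|^2}{\kappa^2w_\xi\beta_\xi^2}\le(1+o(1))\frac{\gamma^2}{\kappa^2}.
$$

Substitute $\kappa$, and let $\eta$ tend to $0$ sufficiently slowly. ∎

## VI. A Matching Lower Bound

### A. Reduction to Smooth Additive Noise

Let $d\ge2$ and $\epsilon=o(L)$. Fix $\theta>0$, and suppose that along a subsequence some $\epsilon$-differentially private algorithm has error at most $V=\theta\gamma^2L/\epsilon^2$.

Fix $\eta\in(0,1/4)$ and a positive continuous $u$ such that $u/\sqrt{1-4\eta}$ is admissible. In this section we set

$$
\beta=\big(\operatorname{av}_xu^{2/3}\big)^{1/2}u^{-1/3},\qquad\kappa=\frac{(1-\eta)\gamma}{\sqrt V}=\frac{(1-\eta)\epsilon}{\sqrt{\theta L}} .
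$$

We keep only the frequencies in $\Xi$, and call the corresponding space $\mathbb H_\Xi$. For $\xi$ in block $j$, let

$$
h_\xi=\kappa\sqrt{w_\xi}\,\beta(t(\xi)),\qquad a_\xi=\sqrt{2Lw_\xi}\;u\big((\alpha_ij_i/\ln m_i)_i\big).
$$

Put $H_p=\big(h_\xi\overline{\chi_\xi(p)}\big)_{\xi\in\Xi}$. Since $\operatorname{av}[u\beta]=\Phi(u)$, equation (2) gives

$$
\Gamma:=\sum_{\xi\in\Xi}a_\xi h_\xi=(1+o(1))\,\kappa\sqrt{2L}\,\Phi(u).\tag{4}
$$

In particular, $\Gamma$ has the order of $\epsilon$.

**Lemma 5.** For large $m$ in the subsequence, there is a random $Z\in\mathbb H_\Xi$ with all moments finite and a smooth positive density $F$, such that $S=-\nabla\ln F(Z)$ satisfies

$$
\max_{p,p'}\langle S,H_p-H_{p'}\rangle\le\epsilon'=(1+o(1))\epsilon,\qquad\sum_\xi a_\xi h_\xi\,\mathbb E|Z_\xi|^2\le\Gamma .
$$

*Proof.* See Appendix E. ∎

### B. Theoretical Analysis

The main step shows that any such noise has a large privacy loss at some cell.

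**Lemma 6.** Every $Z$ with the properties in Lemma 5 satisfies $\mathbb E\max_p\langle S,H_p\rangle\ge(1-o(1))\Gamma$.

*Proof.* See Appendix F. ∎

**Theorem 3.** For $d\ge2$ and $0<\epsilon=o(L)$, we have $\mathrm{OPT}\ge(8\Lambda-o(1))\gamma^2L/\epsilon^2$.

*Proof.* Apply Lemma 6 to $Z$ and to $-Z$, for which $S$ is replaced by $-S$. Adding the two bounds gives $\epsilon'\ge(2-o(1))\Gamma$. By (4), this means $\theta\ge8(1-\eta)^2\Phi(u)^2$. By Lemma 4(a), suitable choices of $\eta$ and $u$ bring the right side arbitrarily close to $8\Lambda$. ∎

Theorems 2 and 3 prove (1). If neighboring tables differ instead by inserting or deleting a tuple, (1) holds with $2\Lambda$ in place of $8\Lambda$. Indeed, Crest has privacy parameter $\epsilon/2$ for that relation, and a replacement consists of two such changes.

## VII. Related Work

Hierarchical methods [3]–[5] have guarantees of the same order as Privelet's in one dimension. Harrison and Leeman [6] prove that the order $\epsilon^{-2}\log^3m$ is optimal for the squared error of prefix sums. They, and concurrently Bairaktari, Dahl and Larsen [7], also settle the maximum error. Both arguments are related to the tree decoder of Ghazi et al. [9], and both leave a constant-factor gap. Arkhipov and Kalinin [8] improve the one-dimensional constants for Laplace factorizations. For tables with few tuples, smaller errors are possible [17], so the unbounded table size in Definition 2 matters.

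Dependent noise adapted to the geometry of the queries goes back to Hardt and Talwar [10], with extensions in [11], [12]. Combined with the factorization bounds of [13], this line of work gives $\epsilon^{-2}\log^{2d+O(1)}m$ for ordinal attributes. Lemma 5 adapts the reduction to data-independent noise in [11].

The factor $\gamma$ comes from the study of Gaussian noise. Weighted Fourier mechanisms appear in [15], [16]. Lebeda, Pagh and Sejer [14] show that a complete hierarchy has squared factorization norm $1+k(f-1)/(f+1)$. Equation (1) identifies the exact factor by which pure privacy multiplies $\gamma^2$, over all algorithms.

Several tools are borrowed from probability. Lemma 2 rests on the moment measure theorem of Cordero-Erausquin and Klartag [18], and the use of the Brascamp–Lieb inequality with moment maps follows Klartag [21] and Fathi [22]. Lemma 6 uses the filtering form of Eldan's stochastic localization [23]. It also uses the removal of atypically high points before a second-moment computation, as in Berestycki's treatment of multiplicative chaos [25]. A concave majorant plays a similar role in generalized random energy models [26].

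## VIII. Conclusions

We have determined the optimal error of range-count queries under pure differential privacy up to a factor $1+o(1)$, for all regular schemas with at least two attributes.

Two questions remain open. The first is the constant for $d=1$, where our lower-bound argument does not apply. The second is computational: the noise of Lemma 2 does not depend on the table, but it is defined through an existence theorem, and we have no efficient sampler for it.

## Appendix

### A. Proof of Lemma 2

We first choose the distribution of $\nabla\psi(Z)$, and then recover $\psi$ from it.

*Step 1: a density with small Fisher information.* Let $\phi_k(s)=\cos^4\big(\frac\pi2(|s|-z_k)_+\big)$ for $|s|\le z_k+1$, and $\phi_k(s)=0$ otherwise. Consider the probability density

$$
\mu(x)\propto e^{-\|x\|^2/2}\prod_k\phi_k(\langle x,v_k\rangle).
$$

It is even and log-concave, has a Lipschitz gradient, and is positive exactly on a bounded open polytope $P$. Let $X\sim\mu$. Integration by parts gives

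$$
\mathcal I:=\int_P\frac{\nabla\mu\,\nabla\mu^{\mathsf T}}{\mu}=I+\sum_k\mathbb E\big[(-\ln\phi_k)''(\langle X,v_k\rangle)\big]\,v_kv_k^{\mathsf T}.
$$

Marginals of log-concave functions are log-concave (Prékopa's theorem). Hence the density of $\langle X,v_k\rangle$ is proportional to $e^{-s^2/2}\phi_k(s)\Psi(s)$, where $\Psi$ is even and log-concave, and so nonincreasing in $|s|$. The product $\phi_k\cdot(-\ln\phi_k)''$ is at most $\pi^2$ and vanishes unless $z_k\le|s|\le z_k+1$. The $k$th expectation is therefore at most

$$
\frac{2\pi^2e^{-z_k^2/2}}{\int_{-1}^1e^{-s^2/2}\,ds}\le12e^{-z_k^2/2}.
$$

*Step 2: the noise.* Theorem 2 of [18] states that every centered probability measure on $\mathbb R^n$ not supported in a hyperplane is the law of $\nabla\psi(Z)$, where $Z$ has density $e^{-\psi}$. Here $\psi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, and its discontinuities have zero $(n-1)$-dimensional measure.

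Apply this to $\mu$, and translate $\psi$ so that $Z$ is centered. On the interior of its domain, $\psi$ has gradient in $P$ almost everywhere, so it is Lipschitz there. By lower semicontinuity it is finite, and hence discontinuous, at every boundary point of the domain. The boundary must therefore be empty. Thus $\psi$ is globally Lipschitz and obeys the slab constraints.

*Step 3: $\operatorname{Cov}Z\preceq\mathcal I$.* Take $X=\nabla\psi(Z)$, and let $\psi^*$ be the Legendre transform. Both $Z$ and $X$ have densities. So, almost surely, $\nabla\psi^*(X)=Z$, and the Alexandrov Hessians $D^2\psi(Z)$ and $D^2\psi^*(X)$ exist and are inverse to each other [20, Appendix]. For any vector $v$, the Brascamp–Lieb inequality [19] gives

$$
\mathbb E\langle v,Z\rangle^2\le\mathbb E\big\langle v,(D^2\psi(Z))^{-1}v\big\rangle=\int(\partial_v^2\psi^*)\,\mu .
$$

That inequality is usually stated for smooth potentials. To obtain it here, apply it to $\psi*k_\delta$, where $k_\delta$ is a mollifier of radius $\delta$. We have $D^2(\psi*k_\delta)\succeq(D^2\psi)*k_\delta\succ0$, and $A\mapsto\langle v,A^{-1}v\rangle$ is decreasing and convex. Also $|\psi*k_\delta(z)-\psi(z')|=O(\delta)$ when $\|z-z'\|\le\delta$. Jensen's inequality and $\delta\to0$ give the displayed bound.

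On a chord of $P$ parallel to $v$, the function $\partial_v\psi^*$ is nondecreasing, and $\mu$ vanishes at both ends. Truncate $\partial_v\psi^*$ to a bounded interval and integrate by parts, discarding the nonnegative singular part of its derivative. Removing the truncation yields

$$
\int(\partial_v^2\psi^*)\,\mu\le\int|\partial_v\psi^*|\,|\partial_v\mu|\le\big(\mathbb E\langle v,Z\rangle^2\big)^{1/2}\langle v,\mathcal Iv\rangle^{1/2}.
$$

A log-concave vector has finite variance, so $\mathbb E\langle v,Z\rangle^2\le\langle v,\mathcal Iv\rangle$. ∎

### B. Proof of Lemma 3

For an interval of length $n$ in $\mathbb Z_{m_i}$ and $\xi\ne0$,

$$
|\hat q(\xi)|^2=\frac{\sin^2(\pi\xi n/m_i)}{m_i^2\sin^2(\pi\xi/m_i)}\le\frac{1-\cos(2\pi\xi n/m_i)}{2\pi^2|\xi|^2}+\frac1{m_i^2}.
$$

For a node at depth $n$ of a hierarchy, $|\hat q(\xi)|^2$ equals $f_i^{-2n}$ at levels up to $n$ and vanishes at higher levels.

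(a) The measure with mass $|\hat q(\xi)|^2/(\gamma^2w_\xi)$ at $t(\xi)$ is a product of measures $\nu_i$ on $[0,\alpha_i]$. The zero frequency contributes $o(1)$ to each $\nu_i$.

For $\vartheta\in[0,\pi]$, the sum of $\cos(\vartheta\xi)/\xi$ over any interval of positive integers is at least $-C$. Indeed, the terms with $\vartheta\xi\le1$ are positive, and Abel summation bounds the rest. For an ordinal attribute, it follows that $\nu_i(I)\le\operatorname{length}(I)/\alpha_i+o(1)$ uniformly over intervals $I$.

For a nominal attribute, level $l\le n$ has $\nu_i$-mass $(1-f_i^{-2})f_i^{-2(n-l)}$. So $\nu_i$ has mass at most $1+o(1)$, and all but $o(1)$ of it lies within $o(1)$ of a single point. Approximating $\varphi$ from above by step functions on a grid proves (a).

(b) Choose the ordinal lengths independently and uniformly from $\{1,\dots,\lfloor m_i/L\rfloor\}$. Choose the nominal depths $(n_i)$ with probability proportional to $\rho((\alpha_in_i/k_i)_i)$. Then translate uniformly. Some interval wraps around with probability at most $d/L$.

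For $\xi\in\Xi$, each squared sine in a numerator has mean $1/2+O(L/|\xi_i|)$, and $|\xi_i|=o(m_i)$. An ordinal coordinate therefore contributes $(1+o(1))/(2\pi^2|\xi_i|^2)$. Summing geometric series, the nominal coordinates together contribute

$$
(1+o(1))\,\rho(y(\xi))\prod_{\rm nominal}\frac{|\xi_i|^{-2}}{k_i(1-f_i^{-2})}.
$$

In both cases, the factor for coordinate $i$ is $\gamma_i^2w_{\xi_i}^2$. ∎

### C. Proof of Lemma 4

The functional $\Phi$ is continuous in $L^2$, because $|\operatorname{av}_xu^{2/3}-\operatorname{av}_xv^{2/3}|\le(\operatorname{av}_x|u-v|)^{2/3}$. The admissible set $\mathcal U$ is convex, closed and bounded in $L^2$, and hence weakly compact.

(a) Extend $u\in\mathcal U$ by zero. Every translate of $u$, restricted to $B$, is admissible. By convexity, so is every mollification. Small positive constants are also admissible, since a corner of depth $r$ has volume $O(r)$. Mollifying $u$ and mixing it with such a constant proves (a).

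(b) Let $\mathcal B$ be the convex set of continuous $\beta>0$ with $\operatorname{av}_x\beta^{-2}\le1$ for all $y$. We claim that $\inf_{\beta\in\mathcal B}\operatorname{av}[u\beta]\le\Phi(u)$ for every $u\in\mathcal U$.

Fix $\delta>0$, and take continuous $u_n\ge\delta$ converging to $u+\delta$ in $L^2$. The functions $\beta_n=(\operatorname{av}_xu_n^{2/3})^{1/2}u_n^{-1/3}$ belong to $\mathcal B$ and are bounded in $L^2$. Thus $\operatorname{av}[u\beta_n]\le\Phi(u_n)+o(1)$. Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

Sion's minimax theorem applies, since the pairing is bilinear and separately continuous, both sets are convex, and $\mathcal U$ is compact. It gives a $\beta\in\mathcal B$ with $\max_{u\in\mathcal U}\operatorname{av}[u\beta]<\sqrt\Lambda+\eta/2$.

The set $\{u\ge0:\operatorname{av}u^2\le1,\ \operatorname{av}[u\beta]\ge\sqrt\Lambda+\eta/2\}$ is weakly compact and misses $\mathcal U$. Hence finitely many corner constraints already exclude it. We may take these corners to have positive volume and to include $B$. As $u=0$ satisfies their constraints strictly, Lagrange duality provides $\lambda_k\ge0$ with

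$$
\sup_{u\ge0}\operatorname{av}[u\beta-\lambda u^2]+\sum_k\lambda_kr_k\le\sqrt\Lambda+\eta/2 .
$$

Add $\eta/2$ to the multiplier of $B$, discard the zero multipliers, and substitute $u=\beta/(2\lambda)$. ∎

### D. Proof of Proposition 1

The density $g$ is continuous, log-concave and symmetric about $1/2$, with $g(0)=g(1)=0$. Consequently $1/2\le r_*<1$ and $g(r_*)=G(r_*)/r_*$. So $\bar g$ is a nonincreasing probability density bounded by $2$, which gives $\Lambda_{\rm ord}\ge1/2$.

Put $\varrho(t)=1-|t|$, which also has density $g$, and let $u_*^2=1/\bar g(\varrho)$. We show that $u_*$ is admissible. It suffices to check corners with $b\le\alpha$, because $K(b,r)\subseteq K(b\wedge\alpha,r)$.

On such a corner, $\varrho$ lies in $[1-|b|,\,1-|b|+r]$. Let $r_1$ be the length of the part of this interval below $r_*$. Translation by $\alpha-b$ maps the corresponding part of the corner into $\{t\in B:\varrho\le r_1\}$. That part therefore contributes at most $G(r_1)/g(r_*)\le r_1$ to $\operatorname{av}[u_*^2\mathbf 1_K]$. The rest contributes at most $r-r_1$, since $g=\bar g$ there.

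Now let $a\in\{1/3,1/2\}$, and let $u$ be admissible. By concavity,

$$
u^{2a}\le u_*^{2a}+a\,\bar g(\varrho)^{1-a}(u^2-u_*^2).
$$

The function $\bar g(\varrho)^{1-a}$ is a positive mixture of the indicators of the corners $\{\varrho\le r\}$ with $r_*\le r\le1$. On each of them, $u_*$ meets its constraint with equality. Hence

$$
\operatorname{av}u^{2a}\le\operatorname{av}u_*^{2a}=\int_0^1\bar g^{1-a}.
$$

Finally, Jensen's inequality gives $(\operatorname{av}u^{2/3})^{3/2}\le\Phi(u)\le\operatorname{av}u$. The first is an equality when all attributes are ordinal, and the second when all are nominal. ∎

### E. Proof of Lemma 5

Let $\rho=u\beta^3/\Phi(u)$. This is a function of $y$ alone, with average $1$. Take the random cyclic range of Lemma 3(b), and answer it by adding the algorithm's answers for its at most $2^d$ pieces. The mean squared error, averaged over $q$, is at most $(1+o(1))V$.

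By translation invariance, the functions $q\mapsto\hat q(\xi)$ are orthogonal. Define

$$
\tilde M_\xi=\frac{\mathbb E_q[\mathrm{ans}(q)\,\hat q(\xi)]}{\mathbb E_q|\hat q(\xi)|^2}\qquad(\xi\in\Xi).
$$

For every table, Bessel's inequality gives $\sum_\xi\gamma^2w_\xi^2\rho(y(\xi))\,\mathbb E|\tilde M_\xi-M_\xi|^2\le(1+o(1))V$. Put $Z^0_\xi=h_\xi(\tilde M_\xi-M_\xi)$. Since $a_\xi h_\xi^3=(1+o(1))\Gamma\kappa^2w_\xi^2\rho(y(\xi))$, we obtain

$$
\sum_\xi a_\xi h_\xi\,\mathbb E|Z^0_\xi|^2\le\big((1-\eta)^2+o(1)\big)\Gamma .
$$

Fix the schema, and draw $M$ uniformly from $\{0,\dots,N\}^\Omega$. Let $F_N$ be the density of $Z^0$ plus an independent Gaussian of covariance $\eta I$. Then

$$
F_N(z)=\mathbb E_M\,\phi_M\Big(z+\sum_pM(p)H_p\Big),
$$

where $\phi_M$ is the density of $(h_\xi\tilde M_\xi)_\xi$ plus that Gaussian. The $\phi_M$ are uniformly bounded, and privacy gives $\phi_M\le e^\epsilon\phi_{M'}$ for neighboring tables. Moving one tuple from $p'$ to $p$ is injective, and it keeps all but an $O(1/N)$ fraction of the matrices inside the cube. Therefore

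$$
F_N(z+H_p-H_{p'})\le e^\epsilon F_N(z)+O(1/N).
$$

As $N\to\infty$, the laws of $Z^0$ are tight. Along a subsequence, $F_N$ converges pointwise to the Gaussian convolution $F$ of a limit law. Thus $F(z+v)\le e^\epsilon F(z)$ for every $v=H_p-H_{p'}$. By Fatou's lemma, the weighted second moment under $F$ is at most $((1-\eta)^2+\eta+o(1))\Gamma<\Gamma$.

For such a convolution, $\ln F(z)+\|z\|^2/(2\eta)$ is convex. Hence

$$
\langle\nabla\ln F(z),v\rangle\le\epsilon+\frac{\|v\|^2}{2\eta}=\epsilon+O(\kappa^2)=\epsilon+O(\epsilon^2/L)=(1+o(1))\epsilon .
$$

Finally, multiply $F$ by $e^{-\delta\sqrt{1+\|z\|^2}}$ and renormalize. For sufficiently small $\delta>0$, both conclusions persist and all moments are finite. ∎

### F. Proof of Lemma 6

Since $0\notin\Xi$, we have $\sum_pH_p=0$, and so $|\langle S,H_p\rangle|\le\epsilon'$. The $H_p$ span $\mathbb H_\Xi$, so $S$ is bounded. Write $v_\xi=\mathbb E|Z_\xi|^2$. The second-moment hypothesis implies

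$$
\sum_\xi a_\xi^2v_\xi\le CL.\tag{5}
$$

Fix $R\ge1$. Constants below may depend on $R$, $u$, $\eta$ and $\theta$.

**Step 1: revealing the noise.** *Layer* $s$ is the union of the blocks $j\in J$ with $|j|=s$. We run one phase of duration $R$ for each layer, in decreasing order of $s$, ending at time $\tau^*$. During phase $s$, let $D_\tau$ be the projection onto the layers numbered at least $s$, whose frequencies we call *active*. Let $\Theta_\tau=\int_0^\tau D_{\tau'}\,d\tau'$. This operator is diagonal, with entries $\Theta_\xi$.

We observe $dY=D(Z\,d\tau+d\mathsf B)$, where $\mathsf B$ is an independent standard Brownian motion. The conditional density of $Z$ at time $\tau$ is proportional to

$$
F(z)\exp\big(\langle Y,z\rangle-\tfrac12\langle z,\Theta z\rangle\big).
$$

Let $\bar Z$ and $\Sigma$ be its mean and covariance. The filtering equations [24] state that the innovation $dW=dY-D\bar Z\,d\tau$ is a Brownian motion with covariance $D\,d\tau$ in the filtration of $Y$, and that $d\bar Z=\Sigma\,dW$. Itô's isometry gives

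$$
\mathbb E\int_0^{\tau^*}\sum_{\zeta\text{ active}}|\Sigma_{\zeta\xi}|^2\,d\tau\le v_\xi.\tag{6}
$$

The conditional mean is at least as accurate as the estimator $Y_\xi/(1+\Theta_\xi)$, so

$$
\mathbb E\,\Sigma_{\xi\xi}\le\frac{v_\xi+\Theta_\xi}{(1+\Theta_\xi)^2}.\tag{7}
$$

Let $X_\tau$ be the conditional mean of $S$. The gradient of the conditional density integrates to zero, which gives $X=Y-\Theta\bar Z$. Therefore

$$
X_0=0,\qquad dX=(I-\Theta\Sigma)\,dW.\tag{8}
$$

Each $X_\tau(p):=\langle X_\tau,H_p\rangle$ is a martingale bounded by $\epsilon'$ in absolute value.

**Step 2: a change of measure for each cell.** During phase $s$, let $g_p(\tau)$ have coordinates $a_\xi\overline{\chi_\xi(p)}/(1+\Theta_\xi)$ on layer $s$, and zero elsewhere. These vectors are deterministic. Define

$$
\mathcal E_\tau(p)=\exp\Big(\int_0^\tau\langle g_p,dW\rangle-\frac12\int_0^\tau\|g_p\|^2\,d\tau'\Big).
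$$

Fix a time in phase $s$. The stochastic integral is a sum of independent centered Gaussian fields $N_j(p)$, one for each block with $|j|\ge s$. Since $\int_0^R(1+\vartheta)^{-2}d\vartheta<1$, the covariance $c_j(p-p')$ of $N_j$ is a number in $[0,1]$ times $\sum_{\xi\text{ in block }j}a_\xi^2\chi_\xi(p-p')$.

Define the *closeness* $\ell\in\mathbb Z^d$ of two cells as follows. In an ordinal coordinate where their cyclic distance is $n$, let $\ell_i=\lfloor\ln(m_i/\max\{1,n\})\rfloor$. In a nominal coordinate where their common prefix has length $n$, let $\ell_i=\lfloor n\ln f_i\rfloor$. Thus $0\le\ell_i\le\ln m_i$, and $\ell$ always ranges over such vectors below. At most a $Ce^{-|\ell|}$ fraction of the cells have closeness $\ell$ to a given cell.

On a block, $a_\xi^2$ is a constant times $\prod_iw_{\xi_i}$, so the covariance factors over the coordinates. Use Abel summation in an ordinal coordinate. In a nominal coordinate, the characters of any level at least $n+2$ sum to zero. This gives

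$$
|c_j(p-p')|\le CL^{1-d}\exp\Big(-\sum_i(j_i-\ell_i)_+\Big).\tag{9}
$$

Put $r=|\ell|-s$ and $U_\ell=\sum_{j\le\ell}c_j(0)$. The sum is empty if $r<0$, and otherwise has at most $(r+1)^d$ terms. Since $d\ge2$ and $r\le L$,

$$
U_\ell\le C\,\frac{(r_++1)^2}{L},\qquad\sum_{j\not\le\ell}|c_j(p-p')|\le C\,\frac{r_++1}{L}.\tag{10}
$$

For the second bound, at most $Cn(r_++n)^{d-1}$ blocks with $|j|\ge s$ have $\sum_i(j_i-\ell_i)_+=n\ge1$. Now sum (9) over $n$.

The blocks counted in $U_\ell$ have scales in a corner of depth $r/L+o(1)$. For $\varphi=u^2\mathbf 1_K$, the convergence in (2) is uniform over corners $K$, by approximation on a fixed fine grid. Hence $U_\ell\le2(1-4\eta)r+o(L)$. Use this when $r\ge\delta L$ and (10) when $r<\delta L$, for a small constant $\delta$. For large $m$, we get

$$
U_\ell\le2(1-3\eta)(r+1)\qquad(r\ge0).\tag{11}
$$

Let $\sigma_p$ be the first time at which, for some $\ell$ with $r\ge0$ in the current phase,

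$$
\sum_{j\le\ell}N_j(p)-U_\ell>\eta(r+1).
$$

Set $\sigma_p=\infty$ if this never happens. Under the measure with density $\mathcal E_{\tau^*}(p)$, Girsanov's theorem makes the left side a continuous martingale with deterministic quadratic variation $U_\ell$. By (10) and the exponential martingale inequality, it crosses its barrier in a given phase with probability at most $e^{-cL}$. There are $O(L^{d+1})$ pairs $(\ell,s)$, so

$$
\mathbb E\big[\mathcal E_{\tau^*}(p)\mathbf 1\{\sigma_p\le\tau^*\}\big]\le e^{-cL}.\tag{12}
$$

Define $\tilde{\mathcal E}_\tau(p)=\mathcal E_\tau(p)\mathbf 1\{\tau<\sigma_p\}$ and $\Delta=\tilde{\mathcal E}-1$. Then $-e^{-cL}\le\mathbb E\Delta(p)\le0$ at all times.

**Step 3: $\Delta$ is small at low frequencies.** Fix a time in phase $s$ and two cells of closeness $\ell$. If $r\le L^{1/4}$, ignore the stopping. By (10),

$$
\mathbb E\,\tilde{\mathcal E}(p)\tilde{\mathcal E}(p')\le\exp\sum_jc_j(p-p')\le1+CL^{-1/2}.
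$$

If $r>L^{1/4}$, split each $\mathcal E$ into the factor from the blocks $j\le\ell$ and the independent factor from the other blocks.

- Before $\sigma_p$, the first factor at $p$ is at most $e^{U_\ell/2+\eta(r+1)}\le e^{(1-2\eta)(r+1)}$, by (11).
- The first factor at $p'$ has mean $1$.
- The product of the two second factors has mean at most $C$, by (10).

Thus $\mathbb E\,\tilde{\mathcal E}(p)\tilde{\mathcal E}(p')\le Ce^{(1-2\eta)r}$. Together with (12), the two cases give

$$
\mathbb E\,\Delta(p)\Delta(p')\le CL^{-1/2}e^{(1-\eta)r_+}.\tag{13}
$$

Now take $b\in J$ with $|b|\ge s$, and form a product set $P_b\subseteq\Omega$. In an ordinal coordinate, use the interval $\{0,\dots,\lfloor c\,m_ie^{-b_i}\rfloor\}$ with $c$ small. In a nominal coordinate, use the subgroup whose first $\lceil(b_i+2)/\ln f_i\rceil$ digits vanish. Then $|\operatorname{av}_{P_b}\chi_\omega|\ge c$ whenever $|\omega_i|\le e^{b_i+2}$ for all $i$.

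Let $p$ be uniform, and let $p'-p$ be the difference of two independent uniform points of $P_b$. The average of $\Delta(p)\Delta(p')$ is $\sum_\omega|\hat\Delta(\omega)|^2|\operatorname{av}_{P_b}\chi_\omega|^2$. The closeness of $p$ and $p'$ satisfies $\ell_i\ge b_i-C$, and it takes each value $\ell$ with probability at most $Ce^{|b|-|\ell|}$. Summing (13) over $\ell$ gives

$$
\mathbb E\sum_{\omega:\ |\omega_i|\le e^{b_i+2}\ \forall i}|\hat\Delta(\omega)|^2\le CL^{-1/2}e^{(1-\eta)(|b|-s)}.\tag{14}
$$

**Step 4: the drift of the privacy loss.** By (8) and Itô's product rule for square-integrable martingales,

$$
Q:=\operatorname{av}_p\mathbb E\big[\mathcal E_{\sigma_p\wedge\tau^*}(p)\,X_{\sigma_p\wedge\tau^*}(p)\big]=\mathbb E\int_0^{\tau^*}\operatorname{av}_p\Big[(1+\Delta(p))\,\big\langle H_p,(I-\Theta\Sigma)g_p\big\rangle\Big]d\tau .
$$

We split the right side into three terms.

*The term without $\Delta$.* Averaging over $p$ leaves only diagonal entries. During its own phase, $\Theta_\xi$ runs from $0$ to $R$. By (7) and $\sum_\xi a_\xi h_\xi v_\xi\le\Gamma$, this term is at least

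$$
\int_0^R\sum_\xi\frac{a_\xi h_\xi}{1+\vartheta}\Big(1-\frac{\vartheta(v_\xi+\vartheta)}{(1+\vartheta)^2}\Big)d\vartheta\ \ge\ \Gamma\int_0^R\frac{d\vartheta}{(1+\vartheta)^2}=\frac{R}{R+1}\,\Gamma .
$$

*The term with $\Delta$ and $I$.* Since $\langle H_p,g_p\rangle$ is deterministic, this term is $O(e^{-cL}\Gamma)$.

*The term with $\Delta$ and $\Theta\Sigma$.* Up to sign, it equals $\sum_{j\in J}E_j$, where

$$
E_j=\mathbb E\int_{\text{phase }|j|}\ \sum_{\xi\text{ in block }j}\ \sum_{\zeta\text{ active}}\frac{a_\xi h_\zeta\Theta_\zeta}{1+\Theta_\xi}\,\Sigma_{\zeta\xi}\,\hat\Delta(\xi-\zeta)\,d\tau .
$$

By Cauchy–Schwarz and (6),

$$
|E_j|^2\le\Big(\sum_{\xi\text{ in block }j}a_\xi^2v_\xi\Big)\int_{\text{phase }|j|}\ \sum_{\xi,\zeta}h_\zeta^2\Theta_\zeta^2\,\mathbb E|\hat\Delta(\xi-\zeta)|^2\,d\tau .\tag{15}
$$

Group the $\zeta$ by their block $j'$, for which $|j'|\ge|j|$. Put $b=j\vee j'$ and $r=|b|-|j|$. Then:

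- $\Theta_\zeta\le R(r+1)$ and $h_\zeta^2\le C\kappa^2L^{-d}e^{-|j'|}$.
- Each difference $\omega=\xi-\zeta$ satisfies $|\omega_i|\le e^{b_i+2}$, and it arises from at most $Ce^{|j\wedge j'|}=Ce^{|j'|-r}$ pairs.
- At most $(2r+1)^d$ blocks $j'$ give the same $r$.

By (14), the integral in (15) is at most

$$
C\kappa^2L^{-d-1/2}\sum_{r\ge0}(r+1)^{d+2}e^{-\eta r}\le C\kappa^2L^{-d-1/2}.
$$

There are $O(L^d)$ blocks. Cauchy–Schwarz and (5) now give $\sum_j|E_j|\le C\kappa L^{1/4}$, which is $o(\Gamma)$ by (4). Altogether,

$$
Q\ge\Big(\frac R{R+1}-o(1)\Big)\Gamma .
$$

**Step 5: comparison with the maximum.** By (12), the stopped paths contribute at most $\epsilon'e^{-cL}$ to $Q$. The other paths contribute at most

$$
\mathbb E\Big[\big(1+\hat\Delta_{\tau^*}(0)\big)\max_pX_{\tau^*}(p)\Big].
$$

Apply (14) with $b$ in the last layer to get $\mathbb E|\hat\Delta_{\tau^*}(0)|\le CL^{-1/4}$. Conditional Jensen's inequality then gives

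$$
Q\le\mathbb E\max_p\langle S,H_p\rangle+o(\epsilon').
$$

Since $\epsilon'=O(\Gamma)$ and $R$ is arbitrary, the lemma follows. ∎
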